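# A Short Proof of Weak Quasi-Convexity for Linear Recurrent Neural Networks in Canonical Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak quasi-convexity of the loss is a basic tool for proving that gradient methods can train linear recurrent neural networks (RNNs). Datar, Datar, Monfared and Dietrich established this property for continuous-time RNNs in canonical form under a positive-realness condition, by adapting a gradient computation of Hardt, Ma and Recht. We give a one-paragraph proof in which the gradient is never computed. When the parameters move straight towards the true ones, the numerator of the transfer function error is rescaled exactly, and the hypothesis bounds its denominator from below. These two observations yield both the theorem and the stability of the model. The argument also applies to finite-horizon losses with general inputs and to discrete time.

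## 1. Introduction

The loss of a linear RNN is non-convex, so guarantees for gradient-based training rest on weaker properties of the landscape. In system identification and controller tuning, such properties have long been derived from positive-realness conditions [2, 6, 12]. A quantitative version, called weak quasi-convexity, is proved in [7, Lemma 3.3] for discrete-time systems in controller canonical form. Its continuous-time counterpart is the main theorem of [3], whose proof follows [7]. That argument, the shortest earlier one we know, differentiates the squared error at each frequency and rearranges the result until the positive-real quotient appears. We instead compare the loss at two points.

The ingredients of our argument have classical precedents. Writing the error of a rational model as an affine expression divided by the model's denominator underlies [11]. Averaging numerators and denominators is a standard device in real rational Chebyshev approximation, where positive denominators make the resulting path pointwise monotone (see the betweenness property in [5]). The equivalence between weak quasi-convexity and an inequality along segments is shown in [8] and extended in [9]; we need only its immediate direction. Our stability step is the zero exclusion argument of robust control [1].

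The contribution of this paper is to combine these ideas into a direct proof of [3, Theorem 1], with the same constant and under weaker assumptions. No lemma from [3] or [7] is used. The theorem is stated in Section 2, where the two proofs are also compared. Section 3 extends it to finite horizons and Section 4 concludes. All proofs are in Appendix A, and Appendix B treats discrete time.

## 2. Main Results

We study the linear RNN

$$\frac{d}{dt}x(t)=Ax(t)+bu(t),\qquad x(0)=0,\qquad y(t)=cx(t),$$

in the canonical parametrization $\theta=(a_1,\dots,a_n,c_1,\dots,c_n)\in\mathbb R^{2n}$, where

$$A=\begin{bmatrix}0&1&&\\ \vdots&\ddots&\ddots&\\ 0&\cdots&0&1\\ a_1&a_2&\cdots&a_n\end{bmatrix},\qquad b=\begin{bmatrix}0\\ \vdots\\0\\1\end{bmatrix},\qquad c=\begin{bmatrix}c_1&\cdots&c_n\end{bmatrix}.$$

Define

$$p(s)=s^n-a_ns^{n-1}-\dots-a_2s-a_1,\qquad q(s)=c_ns^{n-1}+\dots+c_2s+c_1.$$

The characteristic polynomial of $A$ is $p$, and we call $\theta$ *stable* if all roots of $p$ have negative real part. The vector $v(s)=(1,s,\dots,s^{n-1})^T$ satisfies $(sI-A)v(s)=p(s)b$, so the transfer function is

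$$G(s)=c(sI-A)^{-1}b=\frac{q(s)}{p(s)}.$$

A star marks the objects belonging to the true parameters $\theta_*$. The loss is

$$\mathcal L(\theta)=\int_0^\infty\left|c\,e^{At}b-c_*e^{A_*t}b\right|^2dt,$$

and $\mathcal L(\theta_*)=0$. In [3], the true system is minimal and has distinct, negative, real eigenvalues. We need only the following.

**Assumption 1** *The true parameter vector $\theta_*$ is stable.*

Like the earlier proof, ours uses two background facts. First, Parseval's relation [10, Theorem 9.13] states that $\int|f|^2=\frac1{2\pi}\int|\hat f|^2$ for $f\in L^1(\mathbb R)\cap L^2(\mathbb R)$, where $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. For stable $\theta$ it gives

$$\mathcal L(\theta)=\frac1{2\pi}\int_{-\infty}^{\infty}|G(i\omega)-G_*(i\omega)|^2\,d\omega. \tag{1}$$

Second, $\mathcal L$ is differentiable on the open set of stable parameters.¹

### 2.1. Convexity Analysis

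For $\tau>0$, the loss is called *$\tau$-weakly quasi-convex* ($\tau$-wqc) over a set $\mathcal S$ with respect to $\theta_*$ if

$$(\theta-\theta_*)^T\nabla\mathcal L(\theta)\ge\tau\left(\mathcal L(\theta)-\mathcal L(\theta_*)\right)\qquad\text{for all }\theta\in\mathcal S.$$

The following statement contains [3, Theorem 1], in which $\mathcal S$ is a neighborhood of $\theta_*$.

**Theorem 1 (Convexity analysis)** *Let $\tau>0$ and let $\mathcal S\subset\mathbb R^{2n}$ be any set such that²*

$$2\,\mathfrak{Re}\left[\frac{p_*(i\omega)}{p(i\omega)}\right]\ge\tau\qquad\text{for all }\omega\in\mathbb R\text{ and all }\theta\in\mathcal S. \tag{2}$$

*Then every $\theta\in\mathcal S$ is stable, and $\mathcal L$ is $\tau$-wqc over $\mathcal S$ with respect to $\theta_*$.*

The idea is to write $G-G_*=(q-G_*p)/p$. The numerator is affine in $\theta$ and vanishes at $\theta_*$, so moving a fraction $\lambda$ of the way to $\theta_*$ multiplies it by exactly $1-\lambda$. By (2), the same move multiplies the modulus of the denominator by at least $1-\lambda+\lambda\tau/2$. The error therefore contracts at every frequency.

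For comparison, the proof in [3, 7] needs four steps after (1):

1. Differentiate $|G-G_*|^2$ with respect to the complex values of $q$ and $p$.
2. Pass to the real parameters by the chain rule and pair the result with $\theta-\theta_*$.
3. Recombine the terms into $2\,\mathfrak{Re}[p_*/p]\,|G-G_*|^2$.
4. Exchange the derivative with the frequency integral, whose domain is unbounded in continuous time.

These steps produce an exact formula for $(\theta-\theta_*)^T\nabla\mathcal L(\theta)$. The theorem does not need that formula, and our proof uses none of the four steps. The only explicit expression it differentiates is a fixed function of one real variable. Moreover, (1) requires stability of $\theta$, which is left implicit in [3]. Here it follows from the same bound on the denominator.

The local result [3, Corollary 3], obtained there for $\tau\in(0,1)$ from a linear fractional representation and a small-gain argument, also has a short proof.

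**Corollary 2 (Local weak quasi-convexity)** *Let $M=\sup_{\omega\in\mathbb R}\|v(i\omega)\|/|p_*(i\omega)|$. For every $\tau\in(1,2)$, the loss is $\tau$-wqc with respect to $\theta_*$ over the Euclidean ball $\|\theta-\theta_*\|\le(2-\tau)/(\tau M)$.*

Since $\mathcal L\ge0$, the conclusion holds on the same ball for every smaller positive constant.

---

¹ Let $\bar A=\operatorname{diag}(A,A_*)$, $\bar b=[\,b^T\ \ b^T\,]^T$, $\bar c=[\,c\ \ {-c_*}\,]$ and $K=\bar A\otimes I+I\otimes\bar A$. The integrand defining $\mathcal L$ equals $(\bar c\otimes\bar c)e^{Kt}(\bar b\otimes\bar b)$. For stable $\theta$, the eigenvalues of $K$ have negative real part, so $\mathcal L=-(\bar c\otimes\bar c)K^{-1}(\bar b\otimes\bar b)$ is smooth.

² As in [3], the inequality presupposes that the quotient is defined, that is, $p(i\omega)\neq0$.

## 3. Finite-Horizon Losses with General Inputs

In practice, a network is trained on a given input over a bounded time interval. For $0<T<\infty$ and $u\in L^2(0,T)$, let $y$ and $y_*$ be the outputs of the model and the true system, both started at rest, and put

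$$\mathcal L_{T,u}(\theta)=\int_0^T|y(t)-y_*(t)|^2dt.$$

This loss is mentioned in [3], but the analysis there is restricted to $\mathcal L$. In our proof the error is contracted by a causal filter, so the usual truncation argument of input-output theory [4] applies.

**Proposition 3** *Under the hypotheses of Theorem 1, $\mathcal L_{T,u}$ is $\tau$-wqc over $\mathcal S$ with respect to $\theta_*$ for every $T\in(0,\infty)$ and every $u\in L^2(0,T)$.*

## 4. Conclusions and Future Work

Weak quasi-convexity in canonical form follows from one identity for the numerator of the error and one inequality for its denominator. The same two facts give stability and the finite-horizon result. They rely on $p$ and $q$ being affine in the parameters, which fails for the modal parametrization when $n\ge2$. A natural next question is which parametrizations of multi-input multi-output systems admit a similar contraction along segments.

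## Appendix A. Proofs of theorems

**Proof (Theorem 1)** Fix $\theta\in\mathcal S$. For $\lambda\in[0,1]$, let $p_\lambda,q_\lambda,G_\lambda$ belong to $\theta_\lambda=(1-\lambda)\theta+\lambda\theta_*$. Since $q-G_*p$ is affine in $\theta$ and vanishes at $\theta_*$,

$$G_\lambda-G_*=\frac{(1-\lambda)(q-G_*p)}{p_\lambda}=(1-\lambda)\,\frac{p}{p_\lambda}\,(G-G_*). \tag{3}$$

On the imaginary axis, (2) gives

$$\left|\frac{p_\lambda}{p}\right|\ \ge\ \mathfrak{Re}\left[1-\lambda+\lambda\frac{p_*}{p}\right]\ \ge\ 1-\lambda+\frac{\lambda\tau}{2}\ >\ 0. \tag{4}$$

Thus the roots of the monic degree-$n$ polynomial $p_\lambda$, which move continuously with $\lambda$, never meet that axis. As $\theta_1=\theta_*$ is stable, so is every $\theta_\lambda$, including $\theta_0=\theta$. Inserting (3) and (4) into (1) now yields

$$\mathcal L(\theta_\lambda)\le\left(\frac{1-\lambda}{1-\lambda+\lambda\tau/2}\right)^2\mathcal L(\theta)=\left(1-\tau\lambda+O(\lambda^2)\right)\mathcal L(\theta). \tag{5}$$

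Subtract $\mathcal L(\theta)$, divide by $\lambda$ and let $\lambda\downarrow0$ to obtain $(\theta_*-\theta)^T\nabla\mathcal L(\theta)\le-\tau\mathcal L(\theta)$. Since $\mathcal L(\theta_*)=0$, this is the claim. ■

**Proof (Corollary 2)** The constant $M$ is finite because $p_*$ has no imaginary roots and has higher degree than every entry of $v$. Take $\theta$ in the ball and $\omega\in\mathbb R$, and put $z=p(i\omega)/p_*(i\omega)$. The Cauchy–Schwarz inequality gives

$$|z-1|\le M\|\theta-\theta_*\|\le\frac{2-\tau}{\tau}<1.$$

Hence $z\ne0$ and $|\tau z-1|\le\tau|z-1|+(\tau-1)\le1$. Squaring gives $\tau|z|^2\le2\,\mathfrak{Re}[z]$, that is, $2\,\mathfrak{Re}[1/z]\ge\tau$. So (2) holds and Theorem 1 applies. ■

**Proof (Proposition 3)** Keep the notation of the proof of Theorem 1. Extend $u$ by zero beyond $T$, and let $e_\lambda\in L^2(0,\infty)$ be the output error of the stable model $\theta_\lambda$. By (3), $e_\lambda=Fe_0$, where $F$ is the causal filter with the proper, stable transfer function $(1-\lambda)p/p_\lambda$. By (4) and Parseval's relation, its operator norm on $L^2(0,\infty)$ is at most $\kappa=(1-\lambda)/(1-\lambda+\lambda\tau/2)$.

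Let $\Pi$ be multiplication by the indicator function of $[0,T]$. Causality means that $\Pi F=\Pi F\Pi$, so

$$\mathcal L_{T,u}(\theta_\lambda)=\|\Pi F\Pi e_0\|_{L^2}^2\le\kappa^2\|\Pi e_0\|_{L^2}^2=\kappa^2\mathcal L_{T,u}(\theta).$$

This is (5) for $\mathcal L_{T,u}$. This loss vanishes at $\theta_*$, and it is differentiable because $ce^{At}b$ is smooth in $(\theta,t)$ and $u$ is integrable on the compact interval $[0,T]$. The last step of the proof of Theorem 1 therefore applies unchanged. ■

## Appendix B. The discrete-time setting

In discrete time, call $\theta$ stable if all roots of $p$ lie in the open unit disc, and let

$$\mathcal L_d(\theta)=\sum_{k=0}^\infty\left|cA^kb-c_*A_*^kb\right|^2.$$

The same argument recovers [7, Lemma 3.3].

**Proposition 4** *Let $\theta_*$ be stable in this sense and let $\tau>0$. If $2\,\mathfrak{Re}[p_*(z)/p(z)]\ge\tau$ for all $|z|=1$ and all $\theta\in\mathcal S$, then every $\theta\in\mathcal S$ is stable and $\mathcal L_d$ is $\tau$-wqc over $\mathcal S$ with respect to $\theta_*$.*

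**Proof** For stable $\theta$, Parseval's relation for Fourier series expresses $\mathcal L_d$ as the mean of $|G-G_*|^2$ over the unit circle. In the notation of footnote 1, $\mathcal L_d=(\bar c\otimes\bar c)(I-\bar A\otimes\bar A)^{-1}(\bar b\otimes\bar b)$, so it is differentiable at such $\theta$. Identity (3) is unchanged and (4) holds on the unit circle. Hence no root of $p_\lambda$ meets the circle, every $\theta_\lambda$ is stable, and (5) holds for $\mathcal L_d$. Taking the difference quotient at $\lambda=0$ as before finishes the proof. ■
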